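# Optimal complexity of inexact two-level smoothing for weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the high-order proximal operator (HOPE) are needed to find an $\epsilon$-stationary point of a weakly convex function. For orders $p\in(1,2]$ and a small smoothing parameter $\gamma$, Kabgani and Ahookhosh proved that the high-order Moreau envelope (HOME) has a $\frac{p-1}{2}$-Hölder gradient and derived the complexity $O(\epsilon^{-(p+1)/(p-1)})$. We show that the sharp Hölder exponent is $p-1$. We then give an accelerated inexact two-level method that applies to every $p>1$ and every $\gamma>0$, even when HOME is not differentiable. For $p\le2$, it needs $O(\epsilon^{-4p/(3p-2)})$ lower-level solves. Finally, we prove a lower bound for all randomized methods with an exact HOPE oracle. Together with the classical bound for the proximal-point iteration, these results show that the optimal dimension-free complexity is $\Theta(\epsilon^{-4p/(3p-2)})$ for $1<p\le2$ and $\Theta(\epsilon^{-p/(p-1)})$ for $p\ge2$.

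## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x),\tag{1.1}$$
where $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), bounded below, and $\rho$-weakly convex. We are given a point $x^0$ with $\varphi(x^0)-\inf\varphi\le\Delta$. For $p>1$ and $\gamma>0$, put $h(u):=\frac1{p\gamma}\|u\|^p$. The *high-order proximal operator* (HOPE) and the *high-order Moreau envelope* (HOME) are
$$\operatorname{prox}^p_{\gamma\varphi}(x):=\operatorname*{argmin}_y\{\varphi(y)+h(x-y)\},\qquad \varphi^p_\gamma(x):=\inf_y\{\varphi(y)+h(x-y)\}.$$
We call $x$ *$\epsilon$-stationary* if $\|\nabla h(x-y)\|\le\epsilon$ for some $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$. The vector $\nabla h(x-y)$ is a subgradient of $\varphi$ at $y$, and it equals $\nabla\varphi^p_\gamma(x)$ whenever this gradient exists.

In the two-level framework of Kabgani and Ahookhosh [11], a lower level approximates HOPE and an upper level chooses the points at which it is evaluated. Their paper on ItsDEAL [10] treats (1.1) for coercive $\varphi$, $p\in(1,2]$, and sufficiently small $\gamma$. It shows that HOPE is $\frac12$-Hölder and $\nabla\varphi^p_\gamma$ is $\frac{p-1}2$-Hölder on a ball [10, Theorem 20]. From this it derives the rate
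$$\min_{k\le N}\|\nabla\varphi^p_\gamma(x^k)\|=O\big(N^{-\frac{p-1}{p+1}}\big)\tag{1.2}$$
for a Hölderian gradient method [10, Section 4.4]. The rates given there for an Armijo variant assume that the step-sizes stay bounded away from zero. A stronger benchmark than (1.2) is the high-order proximal-point algorithm (HiPPA) [11, 12], whose descent inequality gives the complexity $O(\epsilon^{-p/(p-1)})$.

More is known for convex costs. In that case, HOPE is Lipschitz and, for $p\le2$, the gradient of HOME is $(p-1)$-Hölder [13]. Function values can be reduced at the rate $N^{-(3p-2)/2}$, by fast gradient methods for $p\le2$ [18] and by Monteiro–Svaiter acceleration for $p\ge2$ [6, 17, 19]. See [1] for lower bounds and [20] for gradient norms of convex Hölder-smooth functions. For weakly convex costs and $p=2$, applying [14] to the Moreau envelope gives $O(\sqrt{\rho/\gamma}\,\Delta\epsilon^{-2})$ evaluations when $\gamma\le1/(2\rho)$. With a subgradient oracle in place of HOPE, the optimal complexity for Lipschitz weakly convex costs is $\Theta(\epsilon^{-4})$ [7, 15]. These results leave open the complexity of (1.1) in terms of HOPE evaluations.

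### 1.1 Contribution

Our results are expressed through the quantities
$$\kappa:=\frac{\epsilon^{p-2}}{\gamma\rho^{p-1}},\qquad \bar\kappa:=\max\{1,\kappa\},\qquad \mathcal N:=\frac{\rho\Delta}{\epsilon^2}\min\Big\{\kappa^{\frac1{p-1}},\ \kappa^{\frac2{3p-2}}\Big\}.\tag{1.3}$$

**(i) (Sharp regularity of HOPE and HOME)** Under the hypotheses of [10, Theorem 20], HOPE is Lipschitz and $\nabla\varphi^p_\gamma$ is $(p-1)$-Hölder (Theorem 4). This doubles both exponents, and neither can be increased further.

**(ii) (An accelerated two-level method for all $p$ and $\gamma$)** Algorithm 2 stops after $O_p\big((1+\rho\Delta/\epsilon^2)\bar\kappa^{2/(3p-2)}\big)$ lower-level solves (Theorem 9). It needs no coercivity, no restriction on $\gamma$, and no differentiability of HOME. A fixed relative residual suffices at the lower level. For $p\le2$, the rate (1.2) improves to $O(N^{-(3p-2)/(4p)})$, which is faster than $N^{-1/4}$ for every order.

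**(iii) (A matching lower bound)** Every randomized method needs $\Omega_p(\mathcal N)$ exact HOPE evaluations, provided that $p\ge2$ or $\gamma^2\rho^p\Delta^{2-p}\le1$ (Theorem 11). This range contains the one considered in [10], and on it the complexity is $\Theta_p(\mathcal N)$. The dependence on $\epsilon$ is optimal for all parameter values (Corollary 12).

The table lists the exponent $a$ in the complexity $O(\epsilon^{-a})$.

| | $1<p\le2$ | $p=5/4$ | $p=3/2$ | $p=7/4$ |
|---|---|---|---|---|
| Bound (1.2) of [10] | $\frac{p+1}{p-1}$ | $9$ | $5$ | $11/3$ |
| HiPPA | $\frac p{p-1}$ | $5$ | $3$ | $7/3$ |
| This paper (optimal) | $\frac{4p}{3p-2}$ | $20/7$ | $12/5$ | $28/13$ |

### 1.2 Organization

Section 2 fixes the notation and recalls known facts. Section 3 proves the regularity result. Section 4 presents the method and its complexity, and Section 5 establishes the lower bound. Section 6 concludes. The longer proofs are in the appendices.

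## 2 Preliminaries and notation

We use the Euclidean norm and write $\overline{\mathbf B}(c;r)$ for a closed ball, $\Pi_C$ for the projection onto a closed convex set $C$, and $t_+:=\max\{t,0\}$. The symbol $\partial$ denotes the limiting subdifferential. Constants in $O_p$, $\Omega_p$ and $\Theta_p$ depend only on $p$. We have $\nabla h(u)=\gamma^{-1}\|u\|^{p-2}u$, and hence
$$\|\nabla h(u)\|=\gamma^{-1}\|u\|^{p-1},\qquad \langle\nabla h(u),u\rangle=\|\nabla h(u)\|\,\|u\|=p\,h(u).$$
Put $s_\epsilon:=(\gamma\epsilon)^{1/(p-1)}$. Then $\|\nabla h(u)\|>\epsilon$ if and only if $\|u\|>s_\epsilon$, and
$$\kappa^{1/(p-1)}=\epsilon/(\rho s_\epsilon).\tag{2.1}$$

**Fact 1 (Hölder continuity of $\nabla h$)** [21, Theorem 6.3]. *If $p\in(1,2]$, then $\|\nabla h(u)-\nabla h(u')\|\le2^{2-p}\gamma^{-1}\|u-u'\|^{p-1}$ for all $u,u'$.*

Let $\gamma^{\varphi,p}$ be the supremum of those $\gamma$ for which $\varphi^p_\gamma\not\equiv-\infty$. It equals $+\infty$ when $\varphi$ is bounded below.

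**Fact 2 (HOPE and HOME)** [10, Facts 11 and 16]. *Let $\varphi$ be proper and lsc, $p>1$, and $0<\gamma<\gamma^{\varphi,p}$. Then HOPE has nonempty compact values. HOME is $\mathcal C^1$ on an open set if and only if HOPE is single-valued and continuous there, and in that case $\nabla\varphi^p_\gamma(x)=\nabla h(x-\operatorname{prox}^p_{\gamma\varphi}(x))$.*

By Fermat's rule, $\nabla h(x-y)\in\partial\varphi(y)$ for every $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$.

### 2.1 Weakly convex functions

For $\rho>0$, a function $\varphi$ is *$\rho$-weakly convex* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. For finite-valued functions, this property is local and is preserved by finite maxima, and the usual convex rule gives the subdifferential of a maximum.

**Fact 3 (Weak convexity inequalities)** (see, e.g., [7]). *Let $\varphi$ be proper, lsc, and $\rho$-weakly convex. For all $x,y$:*

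**(a)** *$\varphi((1-t)x+ty)\le(1-t)\varphi(x)+t\varphi(y)+\frac\rho2t(1-t)\|x-y\|^2$ for $t\in[0,1]$;*

**(b)** *$\varphi(x)\ge\varphi(y)+\langle\xi,x-y\rangle-\frac\rho2\|x-y\|^2$ for $\xi\in\partial\varphi(y)$;*

**(c)** *$\langle\xi'-\xi,x-y\rangle\ge-\rho\|x-y\|^2$ for $\xi'\in\partial\varphi(x)$ and $\xi\in\partial\varphi(y)$.*

## 3 Sharp regularity of the high-order Moreau envelope

The next theorem extends the convex results [13, Theorems 8 and 9(a)], for $p\le2$, to weakly convex functions.

**Theorem 4 (Lipschitz continuity of HOPE and weak smoothness of HOME).** *Let $p\in(1,2]$, let $\varphi$ be proper, lsc, and $\rho$-weakly convex, and let $0<\gamma<\gamma^{\varphi,p}$. Let $V$ be open. Suppose that $\|x-y\|\le R$ for all $x\in V$ and $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$, where*
$$\tau:=\frac{\rho\gamma R^{2-p}}{p-1}<1.$$
*Set $L:=\big((1-\tau)\sqrt{p-1}\big)^{-1}$. Then:*

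**(a)** *HOPE is single-valued and $L$-Lipschitz on $V$;*

**(b)** *HOME is $\mathcal C^1$ on $V$, and $\|\nabla\varphi^p_\gamma(x_1)-\nabla\varphi^p_\gamma(x_2)\|\le2\gamma^{-1}L^{p-1}\|x_1-x_2\|^{p-1}$ for $x_1,x_2\in V$.*

*Proof.* Take $y_i\in\operatorname{prox}^p_{\gamma\varphi}(x_i)$, and put $u_i:=x_i-y_i$, $X:=x_1-x_2$ and $Y:=y_1-y_2$. If $u_1=u_2$, then $Y=X$. Otherwise, let $u(t):=u_2+t(u_1-u_2)$ and
$$H:=\int_0^1\nabla^2h(u(t))\,dt,\qquad \nu:=\frac1\gamma\int_0^1\|u(t)\|^{p-2}dt\ge\frac{R^{p-2}}\gamma.$$
Both integrals converge because $p-2>-1$. The eigenvalues of $\nabla^2h(u)$ lie between $(p-1)\gamma^{-1}\|u\|^{p-2}$ and $\gamma^{-1}\|u\|^{p-2}$. Hence $(p-1)\nu I\preceq H\preceq\nu I$ and $\rho I\preceq\tau H$.

Since $\nabla h(u_1)-\nabla h(u_2)=H(X-Y)$, Fact 3(c) gives
$$\langle H(X-Y),Y\rangle\ge-\rho\|Y\|^2\ge-\tau\langle HY,Y\rangle.$$
The Cauchy–Schwarz inequality for the inner product defined by $H$ yields $(1-\tau)^2\langle HY,Y\rangle\le\langle HX,X\rangle$. Therefore $(1-\tau)^2(p-1)\|Y\|^2\le\|X\|^2$, which proves (a). Assertion (b) follows from Facts 1 and 2, since $\|u_1-u_2\|\le2L\|X\|$. ∎

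**Remark 5.** The hypotheses of [10, Theorem 20] imply those of Theorem 4. In the notation of that paper, take $V=\mathbf B(0;r)$ and $R=r+\widehat\tau$, and use [10, Proposition 13]. Both exponents are sharp: HOPE is the identity for $\varphi=0$, and HOME equals $h$ when $\varphi$ is the indicator of $\{0\}$.

## 4 An accelerated inexact two-level method

In this section, $p>1$ and $\gamma>0$ are arbitrary and $\varphi$ is as in (1.1). HOME may then be nondifferentiable [10, Example 17], so the analysis works with the lower models of $\varphi$ that the proximal subproblem provides.

### 4.1 Inexact oracle

**Assumption 6.** Given a query $v\in\mathbb R^n$, a reference point $w\in\operatorname{dom}\varphi$, and a tolerance $\zeta>0$, the oracle $\mathcal O(v,w,\zeta)$ returns a point $y$, the value $\varphi(y)$, and a vector $\xi$. With the *inexact gradient* $g:=\nabla h(v-y)$, they satisfy
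$$\varphi(y)+h(v-y)\le\varphi(w)+h(v-w)+\zeta,\tag{4.1}$$
$$\|\xi-g\|\le\tfrac14\max\{\|g\|,\epsilon\},\tag{4.2}$$
$$\varphi(x)\ge\varphi(y)+\langle\xi,x-y\rangle-\rho\|x-y\|^2-\zeta\qquad\forall x\in\mathbb R^n.\tag{4.3}$$

**Lemma 7 (Sufficient conditions).** *Conditions (4.1)–(4.3) hold in each of the following cases.*

**(a)** *$y\in\operatorname{prox}^p_{\gamma\varphi}(v)$ and $\xi=g$.*

**(b)** *$\xi\in\partial\varphi(y)$, the residual bound (4.2) holds, and $\varphi(y)+h(v-y)\le\varphi(w)+h(v-w)$.*

**(c)** *$\xi=g$, $\varphi(y)+h(v-y)\le\varphi^p_\gamma(v)+\zeta'$, and some $y^*\in\operatorname{prox}^p_{\gamma\varphi}(v)$, with $g^*:=\nabla h(v-y^*)$, satisfies*
$$\zeta'+\tfrac32\rho\|y-y^*\|^2+\rho^{-1}\|g-g^*\|^2\le\zeta.$$

*Proof.* Cases (a) and (b) follow from Fact 3(b). In case (c), only (4.3) needs proof. Convexity of $h$ and the value bound give $\varphi(y)\le\varphi(y^*)+\langle g^*,y-y^*\rangle+\zeta'$. With $t:=\|x-y\|$, Fact 3(b) at $y^*$ then gives
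$$\varphi(x)\ge\varphi(y)+\langle g,x-y\rangle-\zeta'-\|g-g^*\|t-\tfrac\rho2(t+\|y-y^*\|)^2.$$
Now use $bt\le\frac\rho4t^2+b^2/\rho$ and $\frac12(t+b)^2\le\frac34t^2+\frac32b^2$. ∎

Case (b) is a relative residual test of the kind used in [2, 19]; compare [10, Corollary 25]. It can be checked directly and does not require global minimization of the subproblem. By Fact 1, case (c) covers the oracle of [10, Assumption 22] with small enough tolerances.

The methods below stop when $\|g\|\le\epsilon$. In case (a), the query $v$ is then $\epsilon$-stationary. In case (b), $\operatorname{dist}(0,\partial\varphi(y))\le\frac54\epsilon$. For the oracle of [10], one has $\|\nabla\varphi^p_\gamma(v)\|\le3\epsilon$ by [10, Remark 23(d)].

We record the standard estimate for HiPPA, which calls $\mathcal O(x^k,x^k,\epsilon s_\epsilon/(2p))$ and sets $x^{k+1}=y$. If $\|g\|>\epsilon$, then $h(x^k-y)>\epsilon s_\epsilon/p$, so by (4.1) the cost decreases by at least $\epsilon s_\epsilon/(2p)$. By (2.1), HiPPA therefore makes at most
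$$1+2p\,\frac{\rho\Delta}{\epsilon^2}\,\kappa^{1/(p-1)}\tag{4.4}$$
calls. It remains to improve on this bound when $\kappa>1$.

### 4.2 Accelerated search on shrinking balls

The basic routine receives a center $c$, a level $\ell\ge\varphi(c)$, a radius $r$, and a slope $\theta$. It either finds a point of $\overline{\mathbf B}(c;r)$ with cost at most $\ell-\theta r$, or certifies that no point of this ball is much better. It uses a fixed coupling of two sequences, as in [3], and serious and null steps, as in bundle methods (see, e.g., [16]).

**Algorithm 1** Search$(c,\ell,r,\theta,\eta)$

1. Set $M:=\big\lceil\big(r^{p-1}/(\gamma\eta)\big)^{2/(3p-2)}\big\rceil$, $\zeta:=\eta r/M$, $\sigma:=r/(5\sqrt M)$ and $B:=\overline{\mathbf B}(c;r)$. Start with $w=z=c$ and $D=0$.
2. While $D<\theta r$ and at most $25M$ null steps have been made:
   - *(Lower level)* Set $v:=w+(z-w)/M$ and call $\mathcal O(v,w,\zeta)$.
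   - *(Serious step)* If $\varphi(y)\le\ell-D-\zeta-\frac\epsilon4\|v-y\|$, set $w:=\Pi_B(y)$ and $D:=D+\zeta$.
   - *(Null step)* Otherwise, set $z:=\Pi_B(z-\sigma\xi/\|\xi\|)$.
3. Return $(w,\ell-\theta r)$ if $D\ge\theta r$, and $(c,\ell)$ otherwise.

The full method halves the radius repeatedly while the slope grows slightly. This device is modeled on the trapping arguments of [4, 9], and it plays the role of accumulative regularization in [14, 20]. For $j\ge0$, define
$$r_j:=\frac{2^{-j}\epsilon}{640p\rho},\qquad\eta_j:=\frac{\epsilon}{192(j+1)^2},\qquad\theta_0:=\frac\epsilon{16},\qquad\theta_{j+1}:=\theta_j+3\eta_j+10\rho r_j.$$
The sums $\sum_j3\eta_j$ and $\sum_j10\rho r_j$ are each at most $\epsilon/32$. Hence
$$\theta_j+\eta_j\le\theta_{j+1}\le\epsilon/8.\tag{4.5}$$

**Algorithm 2** Accelerated two-level descent

At outer iteration $k=0,1,\dots$:

1. Set $(c,\ell):=(x^k,\varphi(x^k))$.
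2. For stages $j=0,1,\dots$, set $(c,\ell):=\text{Search}(c,\ell,r_j,\theta_j,\eta_j)$. Immediately after each oracle call, apply two exit tests:
   - **(E1)** If $\|g\|\le\epsilon$, stop and output $(v,y)$.
   - **(E2)** Otherwise, if $\varphi(y)\le\varphi(x^k)-\theta_0r_0$, set $x^{k+1}:=y$ and begin the next outer iteration.

**Lemma 8 (One stage).** *Suppose that stage $j$ starts with $\varphi(c)\le\ell\le\varphi(x^k)$ and that no exit occurs during it. Then:*

**(a)** *$\varphi(w)\le\ell-D$ throughout the stage, and each call satisfies $\rho(r_j+\|v-y\|)\le\epsilon/8$;*

**(b)** *if the stage ends with $D<\theta_jr_j$, then $\varphi\ge\ell-\theta_{j+1}r_j$ on $\overline{\mathbf B}(c;r_j)$.*

*Proof.* See Appendix A.1. ∎

### 4.3 Complexity analysis

**Theorem 9 (Complexity of Algorithm 2).** *Let $p>1$ and $\gamma,\epsilon>0$, and let Assumption 6 hold. Then Algorithm 2 stops with $\|g\|\le\epsilon$ after at most*
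$$C_p\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\,\bar\kappa^{\frac2{3p-2}}$$
*oracle calls, where $C_p$ depends only on $p$.*

*Proof.* Stage $j$ makes at most $25M_j+1$ null steps and $\lceil M_j\theta_j/\eta_j\rceil\le24(j+1)^2M_j$ serious steps, where $M_j$ is its value of $M$. Thus it makes at most $50(j+1)^2M_j$ calls.

Fix an outer iteration. We claim that if stages $0,\dots,j$ end without an exit, then the pair returned by stage $j$ satisfies
$$\varphi(c)\le\ell\le\varphi(x^k),\qquad \varphi\ge\ell-\theta_{j+1}r_j\quad\text{on }\overline{\mathbf B}(c;r_j).\tag{4.6}$$
The first part follows inductively from Lemma 8(a). The second is Lemma 8(b), unless the stage ends with $D\ge\theta_jr_j$. This cannot happen for $j=0$, since the last call would have triggered (E2). For $j\ge1$, let $(c,\ell)$ be the input of the stage. Then $\overline{\mathbf B}(w;r_j)\subseteq\overline{\mathbf B}(c;r_{j-1})$, and on this ball the induction hypothesis gives
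$$\varphi\ge\ell-2\theta_jr_j\ge(\ell-\theta_jr_j)-\theta_{j+1}r_j.$$
This proves (4.6).

Let $J:=\lceil\log_2\bar\kappa/(p-1)\rceil$, so that $r_J\le s_\epsilon$ by (2.1). Suppose that stages $0,\dots,J+1$ all end without an exit, and let $(c,\ell)$ be the output of stage $J$. The first query of stage $J+1$ is $v=c$. Its answer satisfies $s:=\|c-y\|>s_\epsilon\ge r_J$, $\rho s\le\epsilon/8$, and $\zeta\le\epsilon s/8$. Taking $x=c$ in (4.3) and using (4.2), we obtain
$$\varphi(y)\le\ell-\tfrac34\epsilon s+\rho s^2+\zeta\le\ell-\tfrac12\epsilon s.$$
Fact 3(a) now gives
$$\varphi\big(c+\tfrac{r_J}s(y-c)\big)\le\ell-\tfrac12\epsilon r_J+\tfrac\rho2r_Js<\ell-\tfrac18\epsilon r_J,$$
which contradicts (4.5) and (4.6). Hence an exit occurs by stage $J+1$.

Since $M_j\le1+\big(192(j+1)^22^{-j(p-1)}\kappa\big)^{2/(3p-2)}$, one outer iteration makes at most
$$\sum_{j=0}^{J+1}50(j+1)^2M_j\le50(J+2)^3+O_p\big(\kappa^{\frac2{3p-2}}\big)=O_p\big(\bar\kappa^{\frac2{3p-2}}\big)$$
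calls. Finally, (E2) occurs at most $\Delta/(\theta_0r_0)=10240\,p\rho\Delta/\epsilon^2$ times. ∎

**Remark 10.** For $p\in(1,2]$, the bound is $O(\epsilon^{-4p/(3p-2)})$. Running the method with $\epsilon=1,\frac12,\frac14,\dots$ shows that the smallest $\|g\|$ among the first $N$ calls is $O(N^{-(3p-2)/(4p)})$. All queries lie within distance $2r_0$ of the sublevel set $\{\varphi\le\varphi(x^0)\}$. For small $\epsilon$, they therefore stay in the ball on which the oracle of [10] is defined.

## 5 Lower complexity bound

We now give the method an exact and more informative oracle. A query at any $x\in\mathbb R^n$ returns the whole set $\operatorname{prox}^p_{\gamma\varphi}(x)$, together with $\varphi(y)$ and $\partial\varphi(y)$ for every $y\in\{x\}\cup\operatorname{prox}^p_{\gamma\varphi}(x)$. The parameters $p$ and $\gamma$ are fixed, as in [10]. A *randomized method* chooses each query as a measurable function of a random seed and the earlier answers. Its output counts as a query.

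**Theorem 11 (Lower bound).** *For each $p>1$ there is $c_p>0$ with the following property. Let $\gamma,\rho,\Delta,\epsilon>0$ satisfy*
$$\epsilon\max\{\epsilon/\rho,s_\epsilon\}\le c_p\Delta,\qquad\text{and}\qquad\gamma^2\rho^p\Delta^{2-p}\le1\ \text{ if }p<2.\tag{5.1}$$
*Then, for all sufficiently large $n$ and every randomized method, there is a coercive, Lipschitz, $\rho$-weakly convex $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(0)-\min\varphi\le\Delta$ for which the following holds with probability at least $3/4$. Each of the first $\lfloor c_p\mathcal N\rfloor$ queries $x$ satisfies*
$$\operatorname{dist}(0,\partial\varphi(y))>\epsilon\qquad\forall y\in\{x\}\cup\operatorname{prox}^p_{\gamma\varphi}(x).$$
*In particular, none of these queries is $\epsilon$-stationary.*

The first condition in (5.1) holds for all small $\epsilon$. The second follows from the restriction on $\gamma$ in [10, Corollary 21]. Indeed, with $\Delta=\varphi(0)-\ell_0$ in the notation there, that restriction implies $\gamma\rho(\gamma\Delta)^{(2-p)/p}<1$.

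**Corollary 12 (Optimal complexity).** *Consider the dimension-free worst-case number of HOPE evaluations needed to find an $\epsilon$-stationary point of (1.1), either deterministically or with probability at least $1/2$.*

**(a)** *Under (5.1), this number is $\Theta_p(\mathcal N)$.*

**(b)** *For any fixed $\gamma,\rho,\Delta>0$ and $\epsilon\downarrow0$, it is $\Theta(\epsilon^{-4p/(3p-2)})$ if $1<p\le2$, and $\Theta(\epsilon^{-p/(p-1)})$ if $p\ge2$.*

*Proof.* The upper bounds are (4.4) for $\kappa\le1$ and Theorem 9 for $\kappa>1$. The lower bound in (a) is Theorem 11. For (b), note that $\kappa\to\infty$ if $p<2$, $\kappa$ is constant if $p=2$, and $\kappa\to0$ if $p>2$. When $p<2$, apply Theorem 11 with $\min\{\Delta,(\gamma^2\rho^p)^{-1/(2-p)}\}$ in place of $\Delta$. ∎

### 5.1 The hard instance

We follow the zero-chain and random rotation approach of [5, 22], with the radial modification of [8]. The closest construction is that of Li and Pan [15], who couple tilted max-affine blocks with a smooth reward to treat a subgradient oracle.

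HOPE creates an additional difficulty because it is not local. Its effective step-size is $\gamma\|x-y\|^{2-p}$, and for $p<2$ a method can enlarge this step by querying where subgradients are large. We therefore switch off the term that reveals new coordinates wherever subgradients are large.

Fix integers $m\ge16$ and $d\ge2m$, and orthonormal vectors $u_1,\dots,u_d\in\mathbb R^n$. Put
$$\delta:=\frac1{4\sqrt d},\qquad\Lambda:=2m\sqrt d+10m^2,\qquad a(t):=\frac{(t-1)_+(m-t)_+}{m}.$$
Scalar functions act on vectors coordinatewise. For $1\le q\le d$, let $U_q:=[u_1,\dots,u_q]$ and
$$\mathcal M_q:=\{b\in\mathbb R^q: m\ge b_1\ge\dots\ge b_q\ge0\},\qquad K_q:=\mathcal M_q+[-\delta,\delta]^q.$$
For $x\in\mathbb R^n$, write $z:=U_q^\top x$ and $z_0:=m$, and define
$$A_q(x):=\|a(z)\|,\qquad E_q(x):=\big(\operatorname{dist}(z,K_q)^2+(\|x\|-\Lambda)_+^2\big)^{1/2},\qquad Q_q:=\tfrac14(A_q^2+E_q^2),$$
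$$P_q(x):=m^2\max_{0\le i\le j\le q}\{z_i-z_j-(j-i)\},$$
$$f_q(x):=-\sum_{j=1}^q\int_0^{z_j}a(t)\,dt+10E_q(x)^2+\big(P_q(x)-Q_q(x)\big)_+ .$$
The first term rewards raising a coordinate to $m$, and the second keeps $z$ nearly nonincreasing. The function $P_q$ penalizes a drop of more than one unit per index, and $Q_q$ switches this penalty off. Finally, with $\psi(x):=300\Lambda(\|x\|-3\Lambda)$, set
$$\Phi_q(x):=\begin{cases}\max\{f_q(x),\psi(x)\},&\|x\|\le4\Lambda,\\ \psi(x),&\|x\|>4\Lambda.\end{cases}$$
The hard instance is a rescaling of $\Phi_d$. The function $\Phi_q$ depends only on $u_1,\dots,u_q$.

**Lemma 13 (Basic properties).** *For $1\le q\le d$:*

**(a)** *if $Q_q(x)>25m^4$, then $P_q(x)<Q_q(x)$;*

**(b)** *if $Q_q(x)\le25m^4$, then all elements of $\partial\Phi_q(x)$ have norm at most $300m^2$;*

**(c)** *$\Phi_q$ is coercive, $2$-weakly convex, and $300\Lambda$-Lipschitz, and $\Phi_q(0)-\min\Phi_q\le dm^2$.*

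*Proof.* See Appendix B.1. ∎

**Lemma 14 (Large subgradients).** *If $\langle u_d,x\rangle\le m/4$ or $\|x\|\ge2\Lambda$, then $\operatorname{dist}(0,\partial\Phi_d(x))\ge2^{-13}m^{3/2}$.*

*Proof.* See Appendix B.2. ∎

Let $\widehat\gamma>0$ satisfy
$$300m^2\widehat\gamma\le4^{1-p},\qquad\text{and}\qquad\widehat\gamma(300\Lambda)^{2-p}\le\tfrac14\ \text{ if }p<2,\tag{5.2}$$
and put $\widehat R:=(300\Lambda\widehat\gamma)^{1/(p-1)}$. We call $x$ *$k$-blind* if $\|x\|\ge4\Lambda+\widehat R$, or if $|\langle u_j,x\rangle|<\delta$ for all $j\ge k$.

**Lemma 15 (One new direction per query).** *Let (5.2) hold, let $1\le k<d$, and let $x$ be $k$-blind. Then $\operatorname{prox}^p_{\widehat\gamma\Phi_d}(x)=\operatorname{prox}^p_{\widehat\gamma\Phi_k}(x)$. If $y$ belongs to this set or $y=x$, then $\Phi_d=\Phi_k$ near $y$, and $\operatorname{dist}(0,\partial\Phi_d(y))\ge2^{-13}m^{3/2}$.*

*Proof.* See Appendix B.3. ∎

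### 5.2 Proof of Theorem 11

*Scaling.* Set $\omega:=2^{-(28+6p)/(p-1)}$, $c_p:=2^{-30}\omega$, and
$$\rho':=\omega\rho\min\{1,\kappa^{\frac1{p-1}}\},\qquad m:=\big\lfloor16\bar\kappa^{\frac2{3p-2}}\big\rfloor,\qquad T:=\Big\lfloor\frac{\rho'\Delta}{2^{29}\epsilon^2}\Big\rfloor,\qquad d:=mT,\qquad\varsigma:=\frac{2^{15}\epsilon}{\rho'm^{3/2}}.$$
By (2.1) and (5.1), $T\ge2$. Moreover $d\ge2^{-27}\omega\mathcal N$, so $d-1\ge c_p\mathcal N$. Define
$$\varphi(x):=\tfrac12\rho'\varsigma^2\,\Phi_d(x/\varsigma).$$
By Lemma 13(c), $\varphi$ is coercive, Lipschitz, and $\rho'$-weakly convex with $\rho'\le\rho$. Its initial gap is at most $2^{29}\epsilon^2T/\rho'\le\Delta$. The subgradient bound $2^{-13}m^{3/2}$ for $\Phi_d$ becomes $2\epsilon$ for $\varphi$. Also,
$$\operatorname{prox}^p_{\gamma\varphi}(x)=\varsigma\operatorname{prox}^p_{\widehat\gamma\Phi_d}(x/\varsigma),\qquad\widehat\gamma:=\tfrac12\gamma\rho'\varsigma^{2-p}.$$

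We verify (5.2). Since $\gamma(\rho')^{p-1}\epsilon^{2-p}=2^{-28-6p}/\bar\kappa$ and $m^{(3p-2)/2}\le2^{6p-4}\bar\kappa$,
$$\widehat\gamma m^2=2^{29-15p}\,\gamma(\rho')^{p-1}\epsilon^{2-p}\,m^{(3p-2)/2}\le2^{-18}\,2^{-15(p-1)}.$$
This gives the first condition. For $p<2$, we use $2m\sqrt d\,\varsigma\le3\sqrt{\Delta/\rho'}$, (5.1), and $\omega\le2^{-34}$ to get
$$\widehat\gamma(300\Lambda)^{2-p}\le300\widehat\gamma\big((2m\sqrt d)^{2-p}+10m^2\big)\le450\,\omega^{p/2}+3000\cdot2^{-18}\le\tfrac14 .$$
It thus suffices to consider methods that query $\Phi_d$ with parameter $\widehat\gamma$.

*Random rotation.* Draw $(u_1,\dots,u_d)$ uniformly among orthonormal frames, independently of the seed. Consider an auxiliary run in which the $k$-th query $\widetilde x^k$ is answered using $\Phi_k$, for $k=1,\dots,d-1$. Then $\widetilde x^k$ is a function of the seed and $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k+1$.

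By Chebyshev's inequality and a union bound, the probability that some $\widetilde x^k$ is not $k$-blind is at most
$$\frac{d^2(4\Lambda+\widehat R)^2}{\delta^2(n-d)},$$
which is at most $1/4$ for large $n$. Outside this event, Lemma 15 and induction show that the run on $\Phi_d$ has the same first $d-1$ queries and answers as the auxiliary run. The same lemma gives the required subgradient bound for all these queries. Averaging over frames yields a fixed frame for which the conclusion holds with probability at least $3/4$ over the seed. ∎

**Remark 16.** For $p<2$, the hard instances have the regularity used in [10]. Theorem 4 applies to $\Phi_d$ with $V=\mathbb R^n$, $R=\widehat R$, and $\tau\le2\cdot4^{-1/(p-1)}/(p-1)\le\frac12$. Hence HOME has a globally $(p-1)$-Hölder gradient. Furthermore, $\{\varphi\le\varphi(0)\}\subseteq\overline{\mathbf B}(0;4\varsigma\Lambda)$, and this radius stays bounded as $\epsilon\downarrow0$ because $\varsigma m^2=O(\epsilon^{4(p-1)/(3p-2)})$.

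## 6 Concluding remarks

The complexity of two-level smoothing changes at $p=2$. Below this order, acceleration reduces the exponent to $4p/(3p-2)$, and no further reduction is possible. Above it, acceleration helps when $\kappa$ is large, and the plain proximal-point iteration is optimal once $\kappa\le1$.

Our bounds count lower-level solves rather than the work inside them, and the lower bound requires high dimension. Algorithm 2 uses the modulus $\rho$. Its constants have not been optimized, and we have not tested it numerically. For $p<2$ and $\gamma^2\rho^p\Delta^{2-p}>1$, the exponent of $\epsilon$ is settled, but the optimal dependence on $\gamma$, $\rho$ and $\Delta$ remains open.

## Appendix A. Deferred proofs of Section 4

### A.1 Proof of Lemma 8

Write $r,\theta,\eta$ for $r_j,\theta_j,\eta_j$, and put $\alpha:=1/M$ and $s:=\|v-y\|$. The points $w,z,v$ always lie in $B$. Since (E1) fails, $\|g\|>\epsilon$, and (4.2) gives
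$$0<\|\xi\|\le\tfrac54\|g\|,\qquad\langle\xi,v-y\rangle\ge\tfrac34\|g\|s.\tag{A.1}$$

**(a)** The inequality $\varphi(w)\le\ell-D$ holds initially. Assume that it holds before a call. We have $\|v-w\|\le2r_0$. If $s>2r_0$, then (4.1) and the failure of (E2) give
$$\frac{\epsilon(s-2r_0)}p\le\frac{s^p-(2r_0)^p}{p\gamma}\le\varphi(w)-\varphi(y)+\zeta\le(\theta_0+\eta)r_0\le\frac{\epsilon r_0}8.$$
In all cases, therefore, $s\le3pr_0$ and $\rho(r+s)\le4p\rho r_0\le\epsilon/8$.

Suppose that the step is serious, and let $D^+:=D+\zeta\le(\theta+\eta)r\le\epsilon r/8$. If $y\in B$, then $\varphi(\Pi_By)\le\ell-D^+$ directly. Otherwise, put $e:=\|y-c\|-r\in(0,s]$. Fact 3(a) with $t=r/(r+e)$ gives
$$\varphi(\Pi_By)\le\ell-\frac r{r+e}\Big(D^++\frac{\epsilon e}4\Big)+\frac\rho2re=\ell-D^+-\frac{re}{r+e}\Big(\frac\epsilon4-\frac{D^+}r-\frac\rho2(r+e)\Big).$$
The last bracket is nonnegative, so the inequality is preserved. Null steps change neither $w$ nor $D$.

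**(b)** Suppose that $\varphi(x)<\ell-\theta_{j+1}r$ for some $x\in B$. We bound the number of null steps by the classical perceptron argument.

At a null step, $\varphi(y)>\ell-D-\zeta-\epsilon s/4$. Since $\|w-v\|\le2\alpha r$ and $\|x-v\|\le2r$,
$$(1-\alpha)\|w-y\|^2+\alpha\|x-y\|^2\le2s^2+10\alpha r^2.$$
Apply (4.3) at $w$ and at $x$, with weights $1-\alpha$ and $\alpha$. Using (a), (A.1), and $(1-\alpha)w+\alpha x=v+\alpha(x-z)$, we get
$$\alpha\langle\xi,z-x\rangle\ge\Big[\alpha\big(\ell-D-\varphi(x)\big)-2\zeta-10\alpha\rho r^2\Big]+\Big[\tfrac34\|g\|-\tfrac\epsilon4-2\rho s\Big]s.$$
The first bracket is at least $\alpha\eta r$, because $D<\theta r$ and $\zeta=\alpha\eta r$. The second is at least $\|g\|/4$. Hence
$$\Big\langle\frac\xi{\|\xi\|},z-x\Big\rangle\ge\frac15\Big(\frac{\eta r}{\|g\|}+Ms\Big).\tag{A.2}$$
If $s\ge rM^{-3/2}$, then $Ms\ge r/\sqrt M$. Otherwise, the choice of $M$ gives
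$$\|g\|\le\gamma^{-1}r^{p-1}M^{-3(p-1)/2}\le\eta\sqrt M.$$
In both cases, the right-hand side of (A.2) is at least $\sigma$.

Each null step thus decreases $\|z-x\|^2$ by at least $\sigma^2$, and serious steps leave it unchanged. Initially $\|z-x\|^2\le r^2=25M\sigma^2$. So at most $25M$ null steps occur, and the stage can end only with $D\ge\theta r$. ∎

## Appendix B. Deferred proofs of Section 5

The function $a$ is $1$-Lipschitz, with $0\le a\le m/4$ and $\int_{\mathbb R}a\le m^2/6$. The function $a^2$ is $\mathcal C^1$, its derivative is $2$-Lipschitz, and $|(a^2)'|\le2a$. For $\vartheta\in[0,1]$, put $a_\vartheta:=a+\frac\vartheta4(a^2)'$. Then $a_\vartheta$ is $\frac32$-Lipschitz, vanishes on $(-\infty,1]$, and satisfies $\frac12a\le a_\vartheta\le\frac32a$.

The functions $P_q$ and $E_q^2$ are convex, and $(P_q-Q_q)_+=\max_{\vartheta\in\{0,1\}}\vartheta(P_q-Q_q)$. Hence $f_q$ is a maximum of two $\frac32$-weakly convex functions. Every element of $\partial f_q(x)$ has the form
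$$-U_qa_\vartheta(z)+\big(20-\tfrac\vartheta2\big)\Big[U_q(z-\Pi_{K_q}z)+\big(x-\Pi_{\overline{\mathbf B}(0;\Lambda)}x\big)\Big]+\vartheta\pi,\tag{B.1}$$
where $\pi\in\partial P_q(x)$ and $\vartheta\in[0,1]$. Here $\vartheta=1$ if $P_q(x)>Q_q(x)$, and $\vartheta=0$ if $P_q(x)<Q_q(x)$. The norm of (B.1) is at most
$$\tfrac32A_q(x)+20\sqrt2\,E_q(x)+\sqrt2\,m^2.\tag{B.2}$$

### B.1 Proof of Lemma 13

We omit the index $q$. All $z_j$ lie in $[-\delta-E,m+\delta+E]$, so
$$P\le m^2(2m+2E)\le2m^3+4m^2\sqrt Q.$$
The right-hand side is less than $Q$ when $Q>25m^4$. This proves (a).

If $\|x\|\le2\Lambda$, then $f(x)\ge-dm^2/6>\psi(x)$, so $\Phi=f$ near $x$. If $Q\le25m^4$, then $A,E\le10m^2$ and $\|x\|\le\Lambda+E<2\Lambda$. Thus (b) follows from (B.2).

On $\overline{\mathbf B}(0;4\Lambda)$ we have $A\le\Lambda/8$ and, since $0\in K$, also $E\le5\Lambda$. If $\|x\|=4\Lambda$, then (a) gives $f(x)\le250\Lambda^2<\psi(x)$. Hence, near every point, $\Phi$ coincides with $\max\{f,\psi\}$ or with $\psi$. It is therefore $2$-weakly convex and, by (B.2), $300\Lambda$-Lipschitz. Coercivity is clear. Finally, $\Phi(0)\le m^3\le dm^2/2$ and $\Phi\ge-dm^2/6$. This proves (c). ∎

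### B.2 Proof of Lemma 14

We omit the index $d$. If $\|x\|\ge2\Lambda$, then $\vartheta=0$ in (B.1) by Lemma 13(a). Since $\langle z-\Pi_Kz,z\rangle\ge0$, the inner product of $\nabla f(x)$ with $x/\|x\|$ is at least $20\Lambda-\Lambda/8$. For $\nabla\psi(x)$, it equals $300\Lambda$. Every element of $\partial\Phi(x)$ therefore has norm at least $\Lambda\ge m^{3/2}$.

Now let $\|x\|<2\Lambda$ and $z_d\le m/4$. Take $g\in\partial\Phi(x)=\partial f(x)$ in the form (B.1), and put $W:=Q+\vartheta P$. Then $W\ge\max\{P,Q\}$. We construct a point $\widehat x$ such that $\langle g,x-\widehat x\rangle\ge W/2$ and $\|x-\widehat x\|\le128\sqrt W$.

*Step 1: $W\ge2^{-10}m^3\ge4$.* This is clear if $P\ge m^3/8$. Otherwise, let $j$ be the first index with $z_j\le m/4$, and let $i\ge0$ be the last index before $j$ with $z_i\ge3m/4$. The definition of $P$ gives $j-i\ge3m/8$. So at least $m/4$ coordinates lie in $(m/4,3m/4)$, where $a\ge m/8$. Thus $Q\ge A^2/4\ge2^{-10}m^3$.

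*Step 2: a comparison profile.* Choose $b\in\mathcal M$ with $e:=\|z-b\|\le E+\frac14$, and put $b^+:=b+a(b)$. The map $t\mapsto t+a(t)$ is nondecreasing and $2$-Lipschitz, and it fixes $0$ and $m$. Hence $b^+\in\mathcal M$ and
$$\|b^+-z-a(z)\|\le2e.\tag{B.3}$$
Set $b^+_j:=m$ for $j\le0$, and define $\widehat b_j:=\frac1m\sum_{i=0}^{m-1}b^+_{j-i}$. Then $\widehat b_0=m$, $\widehat b:=(\widehat b_1,\dots,\widehat b_d)\in\mathcal M$, and
$$0\le\widehat b_j-b_j^+\le b^+_{j-m}-b^+_j=m(\widehat b_{j-1}-\widehat b_j)\le m.\tag{B.4}$$
Telescoping gives $\sum_j(\widehat b_j-b_j^+)\le m^2$, so $\|\widehat b-b^+\|^2\le m^3$. Using (B.3), Step 1, and $A,E\le2\sqrt W$, we find
$$\|\widehat b-z\|\le m^{3/2}+A+2E+\tfrac12\le39\sqrt W.$$

*Step 3: the point $\widehat x$.* Write $x=Uz+x^\perp$. Since $\|\widehat b\|\le\Lambda/2$, there is a largest $t\in[0,1]$ for which $\widehat x:=U\widehat b+tx^\perp$ has norm at most $\Lambda$. If $t<1$, then $\|\widehat x\|=\Lambda$ and $t\|x^\perp\|\ge\Lambda/2$. In that case,
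$$\Lambda+E+\|\widehat b-z\|\ge\|U\widehat b+x^\perp\|\ge\Lambda^{-1}\langle U\widehat b+x^\perp,\widehat x\rangle\ge\Lambda+\tfrac12(1-t)\|x^\perp\|.$$
Whether or not $t<1$, it follows that $\|x-\widehat x\|\le3\|\widehat b-z\|+2E\le128\sqrt W$.

*Step 4: the inner product.* We pair each term of (B.1) with $x-\widehat x$. Since $\widehat b\ge b^+$ and $a_\vartheta\ge0$, inequality (B.3) shows that the first term contributes
$$\langle a_\vartheta(z),\widehat b-z\rangle\ge\tfrac12A^2-3Ae\ge\tfrac14A^2-9e^2\ge\tfrac14A^2-18E^2-2.$$
Since $\widehat b\in K$ and $\|\widehat x\|\le\Lambda$, the projection inequality shows that the second term contributes at least $19E^2$. By (B.4), $P(\widehat x)=0$, so by convexity the third contributes at least $\vartheta P$. Therefore $\langle g,x-\widehat x\rangle\ge W-2\ge W/2$, and
$$\|g\|\ge\sqrt W/256\ge2^{-13}m^{3/2}.\qquad∎$$

### B.3 Proof of Lemma 15

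We first record two observations about a point $y$ with coordinates $z:=U_d^\top y$.

**(T1)** *If $|z_j|<\delta$ for all $j>k$, then $A_q$, $E_q$, $Q_q$, and the sum in $f_q$ agree for $q=k$ and $q=d$ near $y$.* Indeed, $a$ vanishes on $(-\infty,1]$. Moreover, truncation maps $K_d$ into $K_k$, and $K_k\times[-\delta,\delta]^{d-k}\subseteq K_d$. So $\Pi_{K_d}$ projects the first $k$ coordinates onto $K_k$ and leaves the others unchanged.

**(T2)** *If $|z_j|<\frac12$ for all $j\ge k$, then $P_d=P_k$ near $y$.* Indeed, $z_j+j$ is increasing for $j\ge k$. The term of a pair $(i,j)$ with $j>k$ is thus nonpositive if $i\ge k$, and is dominated by the term of $(i,k)$ if $i<k$.

These observations and Lemma 14 prove the assertions for $y=x$, since $\Phi_d=\Phi_k=\psi$ near every point of norm at least $4\Lambda$.

Now let $q\in\{k,d\}$ and $y\in\operatorname{prox}^p_{\widehat\gamma\Phi_q}(x)$. We show that $\Phi_d=\Phi_k$ near $y$. We may assume that $\|y\|<4\Lambda$ and $s:=\|x-y\|>0$. The optimality condition reads
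$$x=y+\lambda g,\qquad g\in\partial\Phi_q(y),\qquad\lambda:=\widehat\gamma s^{2-p}.$$
By Lemma 13(c), $s\le\widehat R$. Thus $\|x\|<4\Lambda+\widehat R$, and blindness gives $|\langle u_j,x\rangle|<\delta$ for $j\ge k$. We also have
$$s\le\tfrac14\quad\text{or}\quad\lambda\le\tfrac14.\tag{B.5}$$
For $p\ge2$, this holds by (5.2), because $s>\frac14$ implies $\lambda\le4^{p-2}\widehat\gamma$. For $p<2$, it holds because $\lambda\le\widehat\gamma\widehat R^{2-p}=\big(\widehat\gamma(300\Lambda)^{2-p}\big)^{1/(p-1)}$.

The vector $g$ is a convex combination of a vector (B.1) at $y$, with weight $t$, and a nonnegative multiple of $y$. There are two cases.

- *Case 1: $Q_q(y)\le25m^4$.* Lemma 13(b) and (5.2) give $s\le\frac14$, so (T2) applies at $y$. In particular, $\pi\in\operatorname{span}\{u_1,\dots,u_k\}$.
- *Case 2: $Q_q(y)>25m^4$.* Lemma 13(a) gives $\vartheta=0$.

In both cases there is $\beta\ge0$ such that
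$$\langle u_j,x\rangle=(1+\lambda\beta)z_j+\lambda t\,G_j(z)\qquad(j>k),$$
where $G:=0$ if $q=k$, and $G(z):=-a_\vartheta(z)+(20-\frac\vartheta2)(z-\Pi_{K_d}z)$ if $q=d$.

Define $\bar z_j:=z_j$ for $j\le k$ and $\bar z_j:=\langle u_j,x\rangle/(1+\lambda\beta)$ for $j>k$. We claim that $z=\bar z$. This is immediate for $q=k$. For $q=d$ and $j>k$, we have $|\bar z_j|<\delta$, and so $G_j(\bar z)=0$ by the proof of (T1). With $\lambda':=\lambda t/(1+\lambda\beta)\le\lambda$, monotonicity of $I-\Pi_{K_d}$ gives
$$\|z-\bar z\|^2=-\lambda'\langle G(z)-G(\bar z),z-\bar z\rangle\le\lambda'\langle a_\vartheta(z)-a_\vartheta(\bar z),z-\bar z\rangle.$$
If $s\le\frac14$, the right-hand side vanishes, since $z_j,\bar z_j\le1$ for $j>k$. If $\lambda\le\frac14$, it is at most $\frac38\|z-\bar z\|^2$. The claim follows from (B.5).

Consequently, (T1) applies at $y$. In Case 1, $P_d=P_k$ near $y$. In Case 2, both $Q_d$ and $Q_k$ exceed $25m^4$ near $y$, so the last terms of $f_d$ and $f_k$ vanish there. In either case, $\Phi_d=\Phi_k$ near $y$.

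The two proximal objectives thus agree at every minimizer of either one. Hence they have the same minimum and the same minimizers. Each minimizer satisfies $\|y\|\ge4\Lambda$ or $|\langle u_d,y\rangle|<\delta$, and Lemma 14 completes the proof. ∎
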